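# The Order of the Second-Moment Filter Determines the Convergence Exponent of Adaptive Gradient Optimizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The AdamSSM optimizer of Chakrabarti and Chopra adds a pole-zero pair to the filter that maps squared gradients to Adam's second moment estimate. We determine how much such pairs can improve a convergence rate on monotone variational inequalities. Let $K$ be the inverse relative accuracy, and fix the momentum parameter. On cocoercive problems, the best last-iterate complexity of Adam's update with a second-moment filter built from $m$ moving averages is $K^{1+1/(2m+1)}$, up to logarithmic factors. The same law holds for the extragradient form of the update on all Lipschitz monotone problems. Thus every additional pole-zero pair lowers the exponent. Adam's filter needs about $K^{4/3}$ iterations however it is tuned, the AdamSSM filter needs at most about $K^{14/11}$, and a freely placed pair gives $K^{6/5}$. To reach complexity $K\,\mathrm{polylog}\,K$, order $\log K/\log\log K$ poles are necessary and sufficient.

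## 1 Introduction

We study adaptive gradient methods for the variational inequality

$$\text{find } x^*\in\mathcal X \text{ such that } \langle F(x^*),x-x^*\rangle\ge 0 \text{ for all } x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^d$ is convex and $F$ is monotone. Convex minimization is the case $F=\nabla f$. A convex-concave game $\min_u\max_v f(u,v)$ is the case $F=(\nabla_uf,-\nabla_vf)$. We call the values of $F$ gradients in all cases.

Adam [2] divides each coordinate of an averaged gradient by the square root of a second moment estimate $\nu$. Chakrabarti and Chopra [1] treat the map from the squared gradient to $\nu$ as a linear filter that can be designed. In continuous time, the transfer functions of Adam and of their AdamSSM algorithm are, respectively,

$$\frac{b_2}{s+b_2}\qquad\text{and}\qquad\frac{b_2(s+b_2)}{s^2+(2b_2+b_3)s+b_2^2}.$$

Their case for the extra pole and zero rests on transient-response intuition and on experiments. Their convergence theorem is asymptotic and does not distinguish the two filters, and they leave finite-time rates open. This raises a basic design question. Can an extra pole-zero pair achieve something that no retuning of Adam's single pole can, and how many pairs are useful?

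On smooth convex minimization, no filter beats the worst-case exponent of projected gradient descent (Remark 2). The answer changes when the gradient field can rotate. Because $\nu$ lags behind the squared gradient, a coordinate takes longer steps while its gradient grows than while it shrinks. This acts as a phase lead and damps rotation. However, a pole damps a sign change of the gradient efficiently only when the duration of that change is comparable to the pole's time constant. A hard problem therefore changes signs on a time scale far from every pole. We show that the widest gap between the poles determines the complexity.

### 1.1 Related work

Lyapunov analyses of Adam's differential equation for minimization, such as [1, 3], treat a decaying second moment as a source of energy that momentum friction must absorb. Backward error analysis shows that the lags of the two moment estimates enter with opposite signs, both in minimization [4] and in games [5]. The latter work is the closest predecessor of the phase-lead mechanism used here. Its convergence results are local and concern the one-pole filter.

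Extrapolation was combined with Adam in [6]. Adaptive methods for games with AdaGrad-type step sizes are analyzed in [7, 8].

Without adaptivity, the extragradient method has the tight last-iterate rate $t^{-1/2}$ [9, 10, 11], that is, complexity $K^2$. The gradient method has the same upper bound on cocoercive games [7]. We use the tangent residual of [11], and the extragradient part of our Lemma 1 is a quantitative, weighted version of its monotonicity theorem. Anchored (Halpern) methods attain the optimal Euclidean rate $t^{-1}$ [12, 13]. We do not improve on that rate. We identify how much second-moment memory an Adam-type method needs to approach it without an anchor.

Several time scales have been used in the first moment [14, 15]. Geometrically spaced poles and zeros are the classical way to obtain a nearly constant phase [16]. Extending finitely many operator values by Kirszbraun's theorem [17] is standard in performance estimation [18]. We know of no earlier matching upper and lower bounds in terms of the order of the second-moment filter.

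### 1.2 Our contributions

- We give a storage function for a family of second-moment filters of arbitrary order that contains those of Adam and AdamSSM (Section 2).
- We prove a dimension-free last-iterate bound in terms of the gaps between the filter's time scales (Section 3).
- We prove a matching lower bound for every series-parallel network of $m$ moving averages, every learning rate and every stabilizer (Section 4).

The resulting complexities, up to logarithmic factors, are as follows.

| Second-moment filter | Upper bound | Lower bound |
|---|---|---|
| One pole (Adam) | $K^{4/3}$ | $K^{4/3}$ |
| AdamSSM | $K^{14/11}$ | $K^{6/5}$ |
| Two freely placed poles | $K^{6/5}$ | $K^{6/5}$ |
| $m$ poles | $K^{1+1/(2m+1)}$ | $K^{1+1/(2m+1)}$ |
| Order $\log K/\log\log K$ poles | $K$ | $K$ |

## 2 Second-moment filters

This section fixes the problem class and describes the dissipation inside the filter. All proofs are in the supplemental material. Products, quotients and roots of vectors are taken entrywise.

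**Assumption 1.** The set $\mathcal X$ is compact and convex, and $\|x-x'\|_\infty\le R$ for all $x,x'\in\mathcal X$.

**Assumption 2.** One of the following holds for all $x,x'\in\mathcal X$.

- **A (cocoercive):** $\langle F(x)-F(x'),x-x'\rangle\ge \|F(x)-F(x')\|_2^2/L$.
- **B (monotone and Lipschitz):** $\langle F(x)-F(x'),x-x'\rangle\ge0$ and $\|F(x)-F(x')\|_2\le L\|x-x'\|_2$.

Condition A implies B. Let $\mathcal N(x)$ be the normal cone of $\mathcal X$ at $x$. We measure accuracy by the tangent residual per coordinate,

$$\operatorname{res}(x)=\frac1d\min_{v\in\mathcal N(x)}\|F(x)+v\|_1 .$$

It controls the gap, since $\max_{x'\in\mathcal X}\langle F(x),x-x'\rangle\le dR\operatorname{res}(x)$.

For $0<\alpha\le1$, the moving average $H_\alpha$ is defined by

$$(H_\alpha q)_t=\sum_{i\ge0}\alpha(1-\alpha)^iq_{t-i}.$$

Inputs are extended to the past by $q_t=q_0$ for $t<0$. A filter belongs to $\mathcal H_m$ if, for some rates $\alpha_1,\dots,\alpha_m$, it is a convex combination of the cascades $\prod_{j\in J}H_{\alpha_j}$ with $J\subset\{1,\dots,m\}$. The empty cascade is the identity.

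Our upper bounds use the following extension of the realization in [1], which we call the *ladder filter*. It has $m$ states $\nu,\zeta_1,\dots,\zeta_{m-1}$, all initialized at $q_0$:

$$\zeta_{j,t+1}=\zeta_{j,t}+\lambda_j(\nu_t-\zeta_{j,t}),\qquad
\nu_{t+1}=\nu_t+b\Big[q_{t+1}-\nu_t+\gamma\sum_{j=1}^{m-1}(\zeta_{j,t+1}-\nu_t)\Big]. \tag{2}$$

Its parameters satisfy

$$\gamma\ge1,\qquad b\,(1+(m-1)\gamma)\le1,\qquad \lambda_0:=\gamma b\ge\lambda_1\ge\dots\ge\lambda_{m-1}>0, \tag{3}$$

with $\gamma=1$ if $m=1$. The case $m=1$ is Adam's filter with $\beta_2=1-b$. The case $m=2$, $\lambda_1=b$ is exactly the filter of [1, Algorithm 1], with $b_2=b$ and $b_3=\gamma b(1-b)$ once the sampling time is absorbed.

Write $P=\sqrt\nu$ and $Y_j=\sqrt{\zeta_j}$, and define the storage function

$$E(q,\nu,\zeta)=\frac qP+P+\gamma\sum_{j=1}^{m-1}\frac{(P-Y_j)^2}{P}\ \ge\ 2\sqrt q .$$

**Proposition 1.** *The ladder filter belongs to $\mathcal H_m$. For every positive scalar input,*

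$$E(q_{t+1},\nu_{t+1},\zeta_{t+1})\le E(q_{t+1},\nu_t,\zeta_t)-\frac1{P_t}\Big[\frac{(P_{t+1}-P_t)^2}{b}+\gamma\sum_{j=1}^{m-1}\lambda_j(P_t-Y_{j,t})^2\Big]. \tag{4}$$

**Remark 1.** The first two terms of $E$ are the familiar variational formula $2\sqrt q=\min_{P>0}(q/P+P)$. Each line of (2) moves one state toward the minimizer of $E$ in that state. The update of $x$ will decrease the sum of the $E$'s with the filter frozen. The whole optimizer is then a block descent method on one function.

## 3 A general adaptive gradient algorithm

The algorithm has a *momentum form*, which is Adam's update with a general filter, and an *extragradient form*. In the latter we set $\beta=0$. Let $\Pi_t$ be the projection onto $\mathcal X$ in the norm $\langle x,P_tx\rangle^{1/2}$, where $P_t=\sqrt{\nu_t}$.

**Algorithm 1.** Choose $\eta,\epsilon>0$, $\beta\in[0,1)$, a filter $H$ and $x_0\in\mathcal X$. Set $\mu_0=r_0=F(x_0)$ and $\nu_0=q_0=r_0^2+\epsilon^2$. For $t=0,1,\dots$:

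1. In the momentum form, set $p_t=\mu_t$. In the extragradient form, set $y_t=\Pi_t(x_t-\eta F(x_t)/P_t)$ and $p_t=F(y_t)$.
2. Set $x_{t+1}=\Pi_t(x_t-\eta p_t/P_t)$ and $a_t=P_t(x_t-x_{t+1})/\eta$.
3. Set $r_{t+1}=F(x_{t+1})+a_t-p_t$ and $q_{t+1}=r_{t+1}^2+\epsilon^2$.
4. Set $\mu_{t+1}=\beta\mu_t+(1-\beta)F(x_{t+1})$ and $\nu_{t+1}=(Hq)_{t+1}$.

There are three conventions here. The stabilizer $\epsilon$ is inside the square root. Both filters start at their first input, which replaces bias correction. Finally, the second-moment filter receives the residual $r_t\in F(x_t)+\mathcal N(x_t)$, which equals $F(x_t)$ whenever the projection is inactive.

We pair the momentum form with Assumption 2.A and the extragradient form with Assumption 2.B. For an accuracy $\delta>0$, put

$$K=LR/\delta .$$

The *complexity* $\mathcal T(\delta)$ is the least $T$ such that $\operatorname{res}(x_t)\le\delta$ for all $t\ge T$, in every dimension and on every instance with $\|F(x_0)\|_1\le dLR$. This last condition is automatic if $F$ vanishes somewhere in $\mathcal X$. The filter, $\eta$ and $\epsilon$ may depend on $L$, $R$ and $\delta$, while $\beta$ is fixed.

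**Theorem 1.** *Let Assumptions 1–2 hold, and run either form of Algorithm 1 with the ladder filter (2)–(3) and $\eta L\le(1-\beta)^2\epsilon/2$. Let $N$ be an integer with $N>4R/\eta$ and $N\min(b,\lambda_{m-1})\ge1$. Define*

$$\Theta=\max\Big\{b^{-1/2},\ \ \gamma\sqrt{\lambda_{j-1}/\lambda_j}\ \ (1\le j<m),\ \ N\lambda_{m-1}/\gamma\Big\}.$$

*There is a constant $C$, depending only on $\beta$, such that for all $t\ge0$,*

$$\operatorname{res}(x_t)\le Cm\epsilon+\frac{\|F(x_0)\|_1}{d}\exp\Big(-\frac{\lfloor t/N\rfloor}{Cm^5\Theta}\Big). \tag{5}$$

Here $N$ is the time needed to cross the domain, and $\Theta$ measures the widest gap in the filter's time scales between $1$ and $N$. Balancing the gaps gives the following results for both forms and all large $K$.

**Corollary 1 ($m$ poles).** *For each fixed $m\ge1$, a ladder filter of order $m$ achieves $\mathcal T(\delta)=O(K^{1+1/(2m+1)}\log K)$.*

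**Corollary 2 (AdamSSM).** *The AdamSSM filter achieves $\mathcal T(\delta)=O(K^{14/11}\log K)$.*

**Corollary 3 (many poles).** *A ladder filter of order $O(\log K/\log\log K)$ achieves $\mathcal T(\delta)=O(K\log^{10}K)$.*

## 4 Limits of a filter with $m$ poles

The exponent in Corollary 1 cannot be improved by any other placement or weighting of $m$ moving averages.

**Theorem 2.** *Fix $\beta\in[0,1)$. There are constants $c,K_0>0$, depending only on $\beta$, with the following property. For every $m\ge1$, every $H\in\mathcal H_m$, all $\eta,\epsilon>0$ and all $K\ge K_0$, both forms of Algorithm 1 satisfy*

$$\mathcal T(\delta)\ge c\,\max\Big\{K,\ \frac{K^{1+1/(2m+1)}}{\log^3K}\Big\}. \tag{6}$$

*This holds even if $F$ is required to be cocoercive and $\mathcal X$ to be a box.*

Combining (6) with Corollaries 1–3 gives our main conclusion.

**Corollary 4.** *For each fixed $m$, the optimal complexity over $\mathcal H_m$ is $K^{1+1/(2m+1)}$, up to logarithmic factors. In particular, the tuned AdamSSM filter is polynomially faster in the worst case than Adam's filter with any $\beta_2$, $\eta$ and $\epsilon$. Complexity $K\,\mathrm{polylog}\,K$ is attainable with $O(\log K/\log\log K)$ poles and requires $\Omega(\log K/\log\log K)$ of them.*

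**Remark 2.** The bound $\mathcal T(\delta)\ge cK$ is proved on one-dimensional convex minimization problems. Projected gradient descent already has complexity $O(K)$ on smooth convex minimization. The hierarchy in Corollary 4 is therefore caused by rotation.

## 5 Discussion and conclusions

The pole-zero pair proposed in [1] is the first step of a strict hierarchy. With the optimal placement, the $m$ time scales cut the range from $1$ to $K$ into one gap of ratio $\Theta^2$ next to the single-step scale, $m-1$ further gaps of ratio $\Theta^2$, and a last gap of ratio $\Theta$. Hence $\Theta^{2m+1}\approx K$, and about $\Theta$ crossing times are needed to remove a constant fraction of the residual. Setting $m=0$ formally recovers the known complexity $K^2$ of non-adaptive methods.

The results concern exact gradients, bounded domains, a fixed momentum parameter and filters tuned to the target accuracy. Theorem 2 does not cover filters with complex poles. Its hard instances are high-dimensional cocoercive operators, which need not come from a saddle function. We have not shown that $14/11$ is the best exponent within the two-parameter AdamSSM family. We make no claim about generalization and report no experiments.

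## References

1. K. Chakrabarti and N. Chopra. A control theoretic framework for adaptive gradient optimizers in machine learning. arXiv:2206.02034, 2022.
2. D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.
3. A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31, 2021.
4. M. Cattaneo, J. Klusowski and B. Shigida. On the implicit bias of Adam. *ICML*, 2024.
5. Y. Feng, W. Ou and X. Wang. Understanding dynamics of Adam in zero-sum games: An ODE approach. arXiv:2605.19392, 2026.
6. G. Gidel, H. Berard, G. Vignoud, P. Vincent and S. Lacoste-Julien. A variational inequality perspective on generative adversarial networks. *ICLR*, 2019.
7. T. Lin, Z. Zhou, P. Mertikopoulos and M. Jordan. Finite-time last-iterate convergence for multi-agent learning in games. *ICML*, 2020.
8. K. Antonakopoulos, E. V. Belmega and P. Mertikopoulos. Adaptive extra-gradient methods for min-max optimization and games. *ICLR*, 2021.
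9. N. Golowich, S. Pattathil, C. Daskalakis and A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT*, 2020.
10. E. Gorbunov, N. Loizou and G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS*, 2022.
11. Y. Cai, A. Oikonomou and W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.
12. J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. *COLT*, 2020.
13. T. Yoon and E. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
14. J. Lucas, S. Sun, R. Zemel and R. Grosse. Aggregated momentum: Stability through passive damping. *ICLR*, 2019.
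15. M. Pagliardini, P. Ablin and D. Grangier. The AdEMAMix optimizer: Better, faster, older. *ICLR*, 2025.
16. A. Oustaloup, F. Levron, B. Mathieu and F. Nanot. Frequency-band complex noninteger differentiator: Characterization and synthesis. *IEEE Trans. Circuits Syst. I* 47, 2000.
17. M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22, 1934.
18. E. Ryu, A. Taylor, C. Bergeling and P. Giselsson. Operator splitting performance estimation: Tight contraction factors and optimal parameter selection. *SIAM J. Optim.* 30, 2020.

## A Supplemental material

Throughout, $\Delta w_t=w_{t+1}-w_t$. The letter $C$ and the constants implied by $O(\cdot)$ depend only on $\beta$, unless $m$ is stated to be fixed.

### A.1 Proof of Proposition 1

With $s=z-1$, the transfer function of (2) is $bz/\Phi(s)$, where

$$\Phi(s)=s+b+b\gamma\sum_{j=1}^{m-1}(1-\lambda_j)\frac{s}{s+\lambda_j}.$$

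The function $\Phi$ is increasing between its poles. By (3), $\Phi(-1)\le0<\Phi(0)$. Hence it has at most $m$ zeros $-\alpha_k$, all simple and in $[-1,0)$, and $1/\Phi$ has positive residues. The filter is therefore a positive combination of the filters $H_{\alpha_k}=\alpha_kz/(s+\alpha_k)$. Its gain at $z=1$ is one, so the combination is convex.

To prove (4), update the $\zeta_j$ first. The map $\zeta\mapsto(P_t-\sqrt\zeta)^2$ is convex and vanishes at $\nu_t$. Its value is thus multiplied by at most $1-\lambda_j$, which gives the sum in (4).

Now update $\nu$. Put $\Gamma=1+(m-1)\gamma$ and $Z=q_{t+1}+\gamma\sum_j\zeta_{j,t+1}$. As a function of $P$, the storage is $Z/P+\Gamma P$ plus a constant. For $P=P_t$ and $P'=P_{t+1}$, equation (2) reads $P'^2-P^2=b(Z-\Gamma P^2)$. The decrease is therefore

$$\frac{P'-P}{PP'}\,(Z-\Gamma PP')=\frac{(P'-P)^2}{PP'}\Big(\frac{P'+P}{b}-\Gamma P\Big)\ge\frac{(P'-P)^2}{bP},$$

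because $b\Gamma\le1$. ∎

### A.2 Proof of Theorem 1

All filter states are convex combinations of inputs, so $P_t\ge\epsilon$. Write $\langle u,v\rangle_t=\langle u,v/P_t\rangle$, with norm $\|\cdot\|_t$, and put $g_t=F(x_t)$. By optimality of the projection, $a_t-p_t\in\mathcal N(x_{t+1})$. Hence $r_t-g_t\in\mathcal N(x_t)$ for all $t$.

**Lemma 1.** *There are numbers $S_t\ge0$ with $S_0=0$ such that*

$$\|r_{t+1}\|_t^2+S_{t+1}\le\|r_t\|_t^2+S_t-\tfrac13\|r_t-a_t\|_t^2-\tfrac13\|r_{t+1}-a_t\|_t^2-\tfrac{1-\beta}2S_{t+1}.$$

*Proof.* Let $e_t=r_{t+1}-a_t=g_{t+1}-p_t$.

*Momentum form.* Cocoercivity and monotonicity of the normal cone give $\langle r_t-r_{t+1},a_t\rangle_t\ge\|\Delta g_t\|_2^2/(\eta L)$. Expanding the inner product yields

$$\|r_{t+1}\|_t^2\le\|r_t\|_t^2-\|r_t-a_t\|_t^2-\|e_t\|_t^2+\frac2\epsilon\|e_t\|_2^2-\frac{2}{\eta L}\|\Delta g_t\|_2^2. \tag{7}$$

We have $e_t=\beta e_{t-1}+\Delta g_t$ with $e_{-1}=0$. Thus $\|e_t\|_2^2\le\beta\|e_{t-1}\|_2^2+\|\Delta g_t\|_2^2/(1-\beta)$. Set $S_t=4\beta\|e_{t-1}\|_2^2/(\epsilon(1-\beta))$. The step-size condition gives

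$$S_{t+1}+\frac4\epsilon\|e_t\|_2^2\le S_t+\frac2{\eta L}\|\Delta g_t\|_2^2 .$$

Add this to (7), and use $2\|e_t\|_2^2/\epsilon\ge(1-\beta)S_{t+1}/2$.

*Extragradient form.* Take $S_t=0$, and let $a'=P_t(x_t-y_t)/\eta$, so that $a'-g_t\in\mathcal N(y_t)$. The three normal-cone inclusions and monotonicity of $F$ show that

$$\langle r_t-g_t,a'\rangle_t,\quad \langle a'-g_t,a_t-a'\rangle_t,\quad\langle g_{t+1}-r_{t+1},a_t\rangle_t,\quad\langle g_t-g_{t+1},a_t\rangle_t$$

are all nonnegative. Adding them and expanding gives

$$\|r_{t+1}\|_t^2\le\|r_t\|_t^2-\|r_t-a'\|_t^2-\|a_t-a'\|_t^2+\|e_t\|_t^2 .$$

Since $e_t=F(x_{t+1})-F(y_t)$, we have $\|e_t\|_t\le(\eta L/\epsilon)\|a_t-a'\|_t\le\frac12\|a_t-a'\|_t$. Consequently,

$$\|r_t-a_t\|_t^2+\|e_t\|_t^2\le3\big(\|r_t-a'\|_t^2+\|a_t-a'\|_t^2-\|e_t\|_t^2\big),$$

which proves the claim. ∎

Let $E_i(t)$ be the storage of coordinate $i$ at time $t$, and let $V_t=S_t+\sum_iE_i(t)$. Lemma 1 and Proposition 1 give

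$$V_t-V_{t+1}\ge\sum_iD_i(t)+\tfrac{1-\beta}{2}S_{t+1}, \tag{8}$$

where, omitting the coordinate index,

$$D(t)=\frac1{P_t}\Big[\frac{(r_t-a_t)^2+(r_{t+1}-a_t)^2}{3}+\frac{(\Delta P_t)^2}{b}+\gamma\sum_j\lambda_j(P_t-Y_{j,t})^2\Big].$$

The next lemma says that a coordinate must dissipate a definite fraction of its storage during each crossing time.

**Lemma 2.** *Fix a coordinate and a window $I=\{t_0,\dots,t_0+N-1\}$, and put $\mathcal D=\sum_{t\in I}D(t)$. Then*

$$\frac1N\sum_{t\in I}E(t+1)\le C\,(m\epsilon+m^5\Theta\mathcal D).$$

*Proof.* Let $M^2$ be the largest value of $q_t,\nu_t,\zeta_{j,t}$ for $t_0\le t\le t_0+N$. Put $Q=24M^3\mathcal D$ and $\zeta_0=\nu$. With $\|\cdot\|$ denoting the $\ell_2(I)$ norm, the definition of $D$ gives

$$\|\Delta q\|^2\le Q,\qquad\|\nu-\zeta_j\|^2\le\frac{Q}{\gamma\lambda_j},\qquad\|\Delta\zeta_j\|^2\le\frac{\lambda_jQ}{\gamma}\qquad(0\le j<m). \tag{9}$$

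*All filter variables stay close together.* Let $1\le\ell\le N$. Every time in $[t_0,t_0+N]$ has at least $\ell/2$ points of $I$ within distance $\ell$. Thus any sequence $w$ satisfies

$$\max_{t_0\le t\le t_0+N}|w_t|\le\sqrt{2/\ell}\,\|w\|+\sqrt\ell\,\|\Delta w\|.$$

Apply this to $w=\zeta_{j-1}-\zeta_j$ with $\ell=(\lambda_{j-1}\lambda_j)^{-1/2}$. By (9),

$$\gamma\max_t|\zeta_{j-1,t}-\zeta_{j,t}|\le5\sqrt{Q\Theta}.$$

The oscillation of $\zeta_{m-1}$ over the window is at most $\sqrt N\|\Delta\zeta_{m-1}\|\le\sqrt{Q\Theta}$.

To control $q$, rewrite (2) as

$$q_{t+1}=\nu_t+\frac{\Delta\nu_t}{b}+\gamma\sum_j(1-\lambda_j)(\nu_t-\zeta_{j,t}). \tag{10}$$

Within distance $b^{-1/2}$ of any $t$ there is a $t'\in I$ with $|\Delta\nu_{t'}|/b\le\sqrt{2Q\Theta}$. Moreover, $|q_t-q_{t'+1}|\le\sqrt{2Q\Theta}$. By (10), all values of $q,\nu,\zeta_j$ in the window lie within $C'm^2\sqrt{Q\Theta}$ of each other, for an absolute constant $C'\ge1$.

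*They cannot be both large and nearly constant.* Suppose that $M>2\epsilon$ and $C'm^2\sqrt{Q\Theta}\le M^2/2$. Then $q_t\ge M^2/2$, so $|r_t|\ge M/2$ throughout the window. Also,

$$(r_t-a_t)^2+(r_{t+1}-a_t)^2\le3M\mathcal D\le M^2/32 .$$

Hence $r_t$, $a_t$ and $r_{t+1}$ have the same sign, and $|a_t|\ge M/4$. The coordinate therefore moves at least $\eta/4$ in one fixed direction at each of $N$ steps. This contradicts $N>4R/\eta$. We conclude that

$$M\le2\epsilon+Cm^4\Theta\mathcal D. \tag{11}$$

*Bound on the storage.* By (4), $E(t+1)\le E(q_{t+1},\nu_t,\zeta_t)$. Substitute (10) into this expression. The inequality $2uv\le u^2+v^2$ gives

$$\frac{\Delta\nu_t}{bP_t}\le P_t+\frac{2D(t)}b,\qquad
\gamma\frac{(\nu_t-\zeta_{j,t})_+}{P_t}\le2\gamma|P_t-Y_{j,t}|\le P_t+\frac{\gamma D(t)}{\lambda_j}.$$

Since $N\min(b,\lambda_{m-1})\ge1$, it follows that $E(t+1)\le3mM+2m\gamma ND(t)$. Average over $I$, and use $\gamma\le\Theta$ and (11). ∎

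By (8), $V_t$ is nonincreasing. Summing Lemma 2 over the coordinates and using (8) again gives

$$V_{t_0+N}\le\frac1N\sum_{t\in I}V_{t+1}\le Cmd\epsilon+Cm^5\Theta\,(V_{t_0}-V_{t_0+N}).$$

Thus, over every $N$ steps, the positive part of $V_t-Cmd\epsilon$ contracts by the factor $1-(1+Cm^5\Theta)^{-1}$. Finally, $V_0\le2\|F(x_0)\|_1+2d\epsilon$ and $V_t\ge2\|r_t\|_1\ge2d\operatorname{res}(x_t)$. This proves (5). ∎

### A.3 Proofs of Corollaries 1–3

With $C$ from (5), take $\epsilon=\delta/(2Cm)$ and $\eta=(1-\beta)^2\epsilon/(2L)$. Then $N_m:=\lfloor4R/\eta\rfloor+1=O(mK)$. For any admissible $N\ge N_m$, Theorem 1 gives

$$\mathcal T(\delta)=O(m^5N\Theta\log K).$$

For Corollary 1, let $k\ge\sqrt m$ be the least integer with $k^{2m+1}\ge N_m$. Choose

$$\gamma=1,\qquad b=k^{-2},\qquad\lambda_j=k^{-2j-2},\qquad N=k^{2m+1}.$$

Then $\Theta=k$ and, for fixed $m$, $N\Theta=O(K^{(2m+2)/(2m+1)})$.

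For Corollary 2, let $k\ge2$ be the least integer with $k^{11}\ge N_2$. Choose $b=\lambda_1=k^{-6}$, $\gamma=k^2$ and $N=k^{11}$. All three terms defining $\Theta$ equal $k^3$, so $N\Theta=O(K^{14/11})$.

For Corollary 3, use the parameters of Corollary 1 with $k=\lceil\log K\rceil$ and the least $m$ such that $k^{2m+1}\ge N_m$. Then $m=O(\log K/\log\log K)$ and $N=O(k^2mK)$. Hence $\mathcal T(\delta)=O(m^6k^3K\log K)$. ∎

### A.4 Proof of Theorem 2

We prescribe the gradients along a run, compute the resulting iterates, and show that a cocoercive operator interpolates these data.

The instances below have residual at least $c_0\delta'$, where $\delta'$ is a reference level and $c_0>0$ depends only on $\beta$. Taking $\delta'=2\delta/c_0$ changes $K$ only by a constant factor. After rescaling $F$ and $x$, we may therefore assume

$$\delta'=1,\qquad\eta=\sqrt{1+\epsilon^2},\qquad K=LR .$$

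A constant gradient of size one now produces steps of length one. In all our instances $\|F(x_0)\|_1=d\le dLR$.

#### Step 1. Two one-dimensional instances

Let $c_\beta$ be the smaller of $(1-\beta)^2$ and the modulus of the first negative term of the sequence $2\beta^t-1$, $t\ge1$. Put $L_\beta=4/c_\beta$.

Suppose $L\ge L_\beta$. Take $\mathcal X=[-1/L,1/L]$, $F(x)=Lx$ and $x_0=1/L$. Since $|r_t|\le2$, we have $\eta/P_t\ge1/2$. Thus an inward step from an endpoint, with a direction of size at least $c_\beta$, reaches the other endpoint.

In the extragradient form, $y_t=-x_t$ and $x_{t+1}=x_t$. In the momentum form, the iterate jumps to $-1/L$ and waits until $\mu_t=2\beta^t-1$ becomes negative. That value lies in $[-(1-\beta),-c_\beta]$. Afterwards the iterate alternates between the endpoints, with $(1-\beta)^2\le|\mu_t|\le1-\beta$. In both forms the residual is always one, so $\mathcal T(\delta)=\infty$.

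From now on $L<L_\beta$, and hence $R>K/L_\beta$. The instance $\mathcal X=[0,R]$, $F\equiv1$, $x_0=R$ shows that $\mathcal T(\delta)\ge R$. This proves the first bound in (6). It also proves the second, unless

$$R\le K^2\qquad\text{and}\qquad K^{1/(2m+1)}\ge30\log^3K .$$

We assume both. In particular, $m\le\log K$.

#### Step 2. A time scale that avoids all poles

We will fix a large constant $C_0$ and a small constant $\kappa\in(0,1/4]$, both depending only on $\beta$. The constants $C$ do not depend on them. The notation $o(\cdot)$ refers to $K\to\infty$, uniformly in $m,H,\eta,\epsilon$. Define

$$N=\Big\lfloor\frac R{C_0}\Big\rfloor,\qquad
\rho=\Big\lfloor\frac{K^{1/(2m+1)}}{\log K}\Big\rfloor,\qquad
T=\Big\lfloor\frac{N\rho}{\log^2K}\Big\rfloor,\qquad
\phi=\frac{\log K}{\rho},\qquad \Lambda=\lceil2\log K\rceil .$$

Then $T\ge20N$ and $\phi=o(N/T)$. It suffices to keep the residual above $c_0$ at time $T$.

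Consider the $m+1$ candidates $n=\rho\lceil L_\beta/L\rceil(\rho^2\Lambda)^i$ for $0\le i\le m$, and put $\ell=\Lambda n$. The corresponding intervals $(n/\rho,\rho\ell)$ are disjoint. Choose one that contains none of the time constants $1/\alpha_j$. Each moving average is then either *fast*, with $1/\alpha_j\le n/\rho$, or *slow*, with $1/\alpha_j\ge\rho\ell$. We also have

$$\ell\le6L_\beta R\,(3/\log K)^m=o(N),\qquad \frac{m}{\rho}+\frac{\log K}{n}+\frac1{Ln}\le C\phi. \tag{12}$$

#### Step 3. The prescribed gradients

Define the $N$-periodic sequence

$$B(j)=\exp\Big(-\frac1n\big(\ell-\operatorname{dist}(j+\tfrac12,N\mathbb Z)\big)_+\Big).$$

It equals one except within distance $\ell$ of $N\mathbb Z$, where it dips to $B(0)\le2K^{-2}\le2/n$. Its logarithm is $1/n$-Lipschitz.

Define two *pulses* $G^1,G^2$, supported on $0\le j<4N$. On the four blocks of length $N$ they equal $B$ multiplied by the following signs:

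$$G^1:\ (+,+,-,-),\qquad G^2:\ (+,-,+,-).$$

Both have total variation at most $8$ and increments at most $4/n$. Both satisfy $G(4N-1-j)=-G(j)$. We call $0,N,\dots,4N$ the *breakpoints*. Define also the *lead-in* $G^0(j)=\exp(-(\ell+j+\frac12)_+/n)$ for $j<0$, with $G^0(j)=0$ for $j\ge0$.

For each $N\le k\le T$, draw a uniform sign $\chi_k$ and a type $\iota_k\in\{1,2\}$, all independently. The type probabilities are

$$\pi_k^1=1-k/T,\qquad\pi_k^2=k/T.$$

Put $A(t)=e^{-\kappa t/T}$ and $f_k^\iota(t)=A(t)G^\iota(t-k)$. For $N\le\theta<5N$ and $0\le t\le T$, prescribe

$$g_\theta(t)=A(t)G^0(t-\theta)+\sum_{\substack{N\le k\le T\\ k\equiv\theta\ (\mathrm{mod}\ 4N)}}\chi_kf_k^{\iota_k}(t).$$

The modulus $|g_\theta(t)|$ is not random, and its logarithm has increments at most $3/(2n)$.

The probabilities are rational, so they can be realized on a finite uniform sample space $\Omega$. We use one *pulse coordinate* for each pair $(\theta,\omega)$ with $\omega\in\Omega$. All sums over coordinates are divided by $|\Omega|$, which does not affect cocoercivity.

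We add $C_1N|\Omega|$ identical *auxiliary coordinates*, with $C_1$ an integer chosen in Step 6. Their gradient is

$$g^\circ(t)=\max\{1-t/(12N),\,1/2\}.$$

Take $\mathcal X=[-R/2,R/2]^d$ and $x_0=0$. Define the iterates by running Algorithm 1 with the prescribed values $F(x_t)=g(t)$ and, in the extragradient form, $F(y_t)=g(t+1)$. On pulse coordinates we first ignore the projection. Step 4 shows that it is inactive there.

For $0\le t<t'\le T$, write $\tau=t'-t$ and $\hat\tau=\min(\tau,N)$. The bounds on increments and total variation give

$$\max_k|f_k^\iota(t)-f_k^\iota(t')|\le\frac{C\hat\tau}{n},\qquad\sum_k|f_k^\iota(t)-f_k^\iota(t')|\le C\hat\tau. \tag{13}$$

The same bounds hold for the lead-ins and for the $g_\theta$, with $\theta$ in place of $k$.

#### Step 4. The response of the optimizer

*The filter acts as a static nonlinearity.* We claim that

$$\nu_\theta(t)=(1+O(\phi))\,\big(w\,g_\theta(t)^2+\bar\nu(t)\big), \tag{14}$$

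where $w\in[0,1]$ and $\bar\nu>0$ do not depend on $\theta$, and

$$|\Delta\log\bar\nu|\le C\kappa/T,\qquad \epsilon^2+\tfrac12\le wA(t)^2+\bar\nu(t)\le\epsilon^2+1 .$$

First consider a cascade of fast averages. It averages $q_{t-J}$, where $J$ is a sum of at most $m$ independent geometric variables, each with mean at most $n/\rho$. Since $|\Delta\log q|\le3/n$, its output is $(1+O(m/\rho))q_t$.

Next consider a cascade containing a slow average $H_\alpha$, and apply that factor first. Let $\bar B=1-O(\ell/N)$ be the mean of $B^2$. Put $\bar q_t=\epsilon^2+\bar BA(t)^2$ for $t\ge1$, and $\bar q_t=q_0$ for $t\le0$. The partial sums of $q-\bar q$ are $O(\ell)$, by periodicity and summation by parts against the monotone sequence $A^2$. A second summation by parts gives

$$H_\alpha(q-\bar q)=O(\alpha\ell)=O(1/\rho).$$

The sequence $H_\alpha\bar q$ lies in $[\epsilon^2+\frac12,\epsilon^2+1]$. Its increments are $O(\kappa/T+\alpha\ell/N)=O(\kappa/T)$, since $T/(\rho N)\to0$. The remaining averages preserve these bounds.

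Now let $w$ be the total weight of the cascades with no slow factor. Let $\bar\nu$ be $w\epsilon^2$ plus the weighted outputs of the other cascades on the input $\bar q$. This proves (14).

For $|v|\le1$, define

$$\sigma_t(v)=\frac{\eta A(t)v}{\sqrt{wA(t)^2v^2+\bar\nu(t)}}.$$

This function is odd and increasing, and it satisfies

$$\tfrac34\le\sigma_t(1)\le2,\qquad 0\le\frac{v\sigma_t'(v)}{\sigma_t(v)}\le1\ \ (v\ne0),\qquad|\sigma_t(v)-\sigma_s(v)|\le\frac{C\kappa|t-s|}{T}. \tag{15}$$

In particular, $\eta|g_\theta(t)|/\sqrt{\nu_\theta(t)}\le3$.

*The velocity produced by a pulse.* Since $\nu_\theta$ is not random, the velocity $x_\theta(t)-x_\theta(t+1)$ is a deterministic lead-in term plus $\sum_k\chi_ku_k^{\iota_k}(t)$. Each $u_k^\iota$ is deterministic. Put $\bar\beta=(1+\beta)/2$ and

$$U_t^\iota(j)=\tfrac12\big[\sigma_t(G^\iota(j))+\sigma_t(G^\iota(j+1))\big].$$

Then

$$|u_k^\iota(t)-U_t^\iota(t-k)|\le C\phi\,\mathbf 1_{[0,4N)}(t-k)+C\sum_{i=0}^4\bar\beta^{\,|t-k-iN|}. \tag{16}$$

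To see this, let $\theta\equiv k \pmod{4N}$. For all times $s$ we have $|f_k^\iota(s)|\le|g_\theta(t)|e^{2|t-s|/n}$. If $s$ and $t$ lie in the same block of the pulse, then

$$|f_k^\iota(s)-f_k^\iota(t)|\le|g_\theta(t)|\,(e^{2|t-s|/n}-1).$$

In the momentum form, average these bounds over $s\le t$ with weights $(1-\beta)\beta^{t-s}$. Times in the same block contribute a relative error $O(1/n)$. Times across a breakpoint contribute the geometric terms. In the extragradient form, take $s=t+1$. Combining with (14) and (15) proves (16).

The same estimates show that the total velocity is $O(1)$. They also show that the lead-in velocity decays geometrically after time $\theta$.

*The projection is inactive.* By antisymmetry, $\sum_jU_t^\iota(j)=0$ for each fixed $t$. By (15) and (16), a complete pulse therefore causes a net displacement $O(N^2/T+N\phi)=O(N^2/T)$. Each coordinate carries at most $T/N$ pulses. Hence

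$$|x_\theta(t)-x_\theta(t')|\le C\hat\tau. \tag{17}$$

The extrapolated points are within $O(1)$ of the iterates. For $C_0$ large enough, all pulse coordinates thus stay in the interior of $[-R/2,R/2]$.

#### Step 5. The data have a positive monotonicity margin

Define

$$\Psi(t,t')=\sum_\theta\mathbb E\big[(g_\theta(t)-g_\theta(t'))(x_\theta(t)-x_\theta(t'))\big].$$

**Lemma 3.** *If $\kappa$ is small enough, there is $c_1>0$, depending only on $\beta$, such that for large $K$,*

$$\Psi(t,t')\ge c_1\frac NT\,\hat\tau^2\qquad(5N\le t<t'\le T).$$

The decay of $A$ supplies this margin at short lags. The gradual change from type 1 to type 2 supplies it at long lags.

*Proof.* The lead-in gradients vanish from time $5N$ on, and distinct pulses are uncorrelated. Therefore

$$\Psi=\sum_{\iota,k}\pi_k^\iota\,\big(f_k^\iota(t)-f_k^\iota(t')\big)\sum_{s=t}^{t'-1}u_k^\iota(s).$$

Every integer $k$ with a nonzero gradient factor lies in $(N,T]$, so no pulse is missing from this sum.

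Replace $u_k^\iota(s)$ by $U_s^\iota(s-k)$. By (13), the first term of (16) causes an error $O(\phi\hat\tau^2)$. The geometric terms cause an error $O(\min\{\tau^2/n,\hat\tau\})=O(\hat\tau^2/n)$. Both errors are $o(N\hat\tau^2/T)$.

*Lags $\tau<4N$.* By (15), replacing $\sigma_s$ by $\sigma=\sigma_t$ costs $O(\kappa\hat\tau^3/T)$. Put $j=t-k$ and

$$X^\iota(j)=\sum_{i=j}^{j+\tau-1}U_t^\iota(i),\qquad h^\iota(j)=\big(G^\iota(j)-G^\iota(j+\tau)\big)X^\iota(j).$$

Up to the stated errors,

$$\Psi=(A(t)-A(t'))\sum_{\iota,j}\pi_{t-j}^\iota G^\iota(j)X^\iota(j)+A(t')\sum_{\iota,j}\pi^\iota_{t-j}h^\iota(j). \tag{18}$$

The sequence $\sigma\circ G^\iota$ has bounded total variation, and $\sum_{0\le j<4N}B(j)\sigma(B(j))\ge2N$. The first sum in (18) is therefore at least $2N\tau-C\tau^2$. Also $\frac34\kappa\tau/T\le A(t)-A(t')\le\kappa\tau/T$. So the first term is at least

$$\kappa N\tau^2/T-C\kappa\tau^3/T .$$

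The reflection $j\mapsto4N-1-\tau-j$ changes the sign of $h^\iota$, so $\sum_jh^\iota(j)=0$. The probabilities are affine in $j$. The second term in (18) thus equals

$$\frac{A(t')}{T}(\mathcal M^1-\mathcal M^2),\qquad\mathcal M^\iota=\sum_jj\,h^\iota(j).$$

Suppose first that $\tau\le N/2$. Then $h^\iota(j)$ vanishes unless $[j,j+\tau]$ meets a dip, and such an interval meets at most one dip. Near the two outer breakpoints, $h^1=h^2$.

Near an inner breakpoint $iN$, each pulse is even or odd under $j\mapsto2iN-1-j$. In either case, $j\mapsto2iN-1-\tau-j$ changes the sign of $h^\iota$ there. The local sum of $h^\iota$ is therefore zero. Since $\sum_j|h^\iota(j)|\le C\tau^2$, we obtain

$$|\mathcal M^1-\mathcal M^2|\le C(\ell+\tau)\tau^2 .$$

Consequently $\Psi\ge(\kappa N-C\tau-o(N))\tau^2/T$. This proves the lemma for $\tau\le\tau_0N$, where $\tau_0=\min\{1/2,\kappa/(2C)\}$.

Now suppose $\tau_0N<\tau<4N$. Replace $B$ by $1$ in both pulses, which changes $\mathcal M^\iota$ by $O(\ell N^2)=o(N^3)$. For the resulting square pulse $\tilde G$, put $Z(j)=\sum_{i=j}^{j+\tau-1}\tilde G(i)$. Then

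$$h(j)=\tfrac12\sigma(1)\big(Z(j)^2-Z(j+1)^2\big).$$

Summation by parts gives

$$\mathcal M^\iota=\frac{\sigma(1)}2N^3\Big(\int_{\mathbb R}\big(\xi^\iota(v+y)-\xi^\iota(v)\big)^2dv+o(1)\Big),\qquad y=\tau/N,$$

where $\xi^1(v)=(2-|v-2|)_+$ and $\xi^2=1-|1-\xi^1|$ are the primitives of the two sign patterns.

The integrand for type 1 minus that for type 2 equals

$$4\big[(1-\xi^1(v))(\xi^1(v+y)-1)\big]_+ .$$

Let $\hat y=\min(y,1)$. When $v+y=1+v'$ with $0\le v'\le\hat y$, this is at least $4v'(\hat y-v')$. The difference of the integrals is thus at least $\frac23\hat y^3$. Since $A(t')\sigma(1)\ge\frac12$,

$$\Psi\ge\big(\tfrac16-C\kappa\big)\frac{\hat\tau^3}{T}-o\Big(\frac{N^3}{T}\Big).$$

This suffices when $\kappa$ is small.

*Lags $\tau\ge4N$.* No pulse is active at both $t$ and $t'$. Freeze $\sigma_s$ at $s=t$ for pulses active at $t$, and at $s=t'$ for pulses active at $t'$. This costs $O(\kappa N^3/T)$. Using $\sum_iU^\iota_s(i)=0$, the remaining expression is

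$$\sum_{s\in\{t,t'\}}A(s)\sum_{\iota,j}\pi^\iota_{s-j}\,G^\iota(j)\sum_{i\ge j}U_s^\iota(i).$$

The last factor is even under $j\mapsto4N-1-j$, whereas $G^\iota$ is odd. Again only the first moments in $j$ survive. The preceding computation, now with $Z(j)=\sum_{i\ge j}\tilde G(i)$, shows that each of the two terms equals

$$\frac{A(s)\sigma_s(1)N^3}{2T}\Big(\int(\xi^1)^2-\int(\xi^2)^2+o(1)\Big).$$

The two integrals are $16/3$ and $4/3$. Thus $\Psi\ge(2-C\kappa-o(1))N^3/T$. Fixing $\kappa$ small enough completes the proof. ∎

#### Step 6. Extension to a cocoercive operator

On the auxiliary coordinates, both the gradient and the position are nonincreasing. They therefore contribute a nonnegative amount to $\langle g(t)-g(t'),x_t-x_{t'}\rangle$.

Until time $6N$, their speed lies in $[1/2,2]$, and they remain interior if $C_0>24$. For $t<5N$, their total contribution is thus at least $C_1\hat\tau^2/24$. By (13) and (17), $|\Psi|\le C\hat\tau^2$ at all times. Choose $C_1$ so that the auxiliary contribution exceeds this bound by $\hat\tau^2$. Together with Lemma 3, this gives

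$$\langle g(t)-g(t'),x_t-x_{t'}\rangle\ge\min(c_1,1)\frac NT\,\hat\tau^2\qquad(0\le t<t'\le T). \tag{19}$$

On the other hand, (12) and (13) give

$$\frac1L\|g(t)-g(t')\|_2^2\le\frac{C\hat\tau^2}{Ln}\le C\phi\hat\tau^2. \tag{20}$$

Since $\phi=o(N/T)$, every pair of iterates satisfies the cocoercivity inequality.

In the extragradient form, the points $y_t$ must also be included. They carry the same prescribed gradient as $x_{t+1}$. On a pulse coordinate,

$$|y_{t,\theta}-x_{t+1,\theta}|\le3\,\frac{|\Delta g_\theta(t)|}{|g_\theta(t)|}.$$

This is $O(1)$ for the $O(1)$ values of $\theta$ at a breakpoint. It is $O(1/n)$ for the $O(\ell)$ values in a dip, and $O(1/T)$ otherwise. On an auxiliary coordinate the difference is $O(1/N)$ before time $6N$, and zero afterwards. Hence $\|y_t-x_{t+1}\|_1=O(\log K)$.

Replacing either or both points in (19) by the corresponding extrapolated points therefore changes the left side by $O(\hat\tau\log K/n)=O(\phi\hat\tau^2)$. So cocoercivity holds for all pairs of queried points. For the pair $y_t,x_{t+1}$ it is trivial, because the gradients agree.

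The cocoercivity inequality is equivalent to the statement that $x\mapsto x-2F(x)/L$ is $1$-Lipschitz. Kirszbraun's theorem [17] states that a $1$-Lipschitz map from a subset of Euclidean $\mathbb R^d$ into $\mathbb R^d$ extends to a $1$-Lipschitz map on all of $\mathbb R^d$. We obtain a globally defined cocoercive $F$ with the prescribed values. By induction on $t$, Algorithm 1 applied to this $F$ produces exactly the prescribed run.

At time $T$, the pulse coordinates are interior. They form a fraction $4/(4+C_1)$ of all coordinates, and their mean absolute gradient is at least $1/2$. Therefore $\operatorname{res}(x_T)\ge c_0:=2/(4+C_1)$. Finally, $R>K/L_\beta$ gives

$$T\ge c\,\frac{K^{1+1/(2m+1)}}{\log^3K},$$

which proves (6). ∎
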